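# On the Optimal Delivery Rate of Random Popularity-Based Caching with Many Users per File

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a shared link network in which every user independently caches a random fraction $x_f$ of each file $f$. For arbitrary fractions $x_1\ge\dots\ge x_k$ of the requested files, we construct a linear delivery scheme of rate
$$\Phi=\sum_{i=1}^k\prod_{f=i}^k(1-x_f).$$
If each requested file has at least $r$ requesters, no delivery scheme for this placement, linear or not, has rate below $\big(1-O(\sqrt{\ln r/r})\big)\big(\Phi-\ln(1+\Phi)\big)$. This determines the optimal delivery rate to first order, for every caching distribution, when $r$ and $\Phi$ are large. For $r\to\infty$ we also determine the rate of chromatic number index coding to first order. It can be asymptotically twice the optimum, and no more. Finally, we optimize the caching distribution in three Zipf regimes in which many users share each request. Threshold, uniform and power-law caching are each asymptotically optimal in one of them. All optimality claims concern this family of random uncoded placements, in the limit of large files.

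## I. Introduction

On-demand video traffic is concentrated on a small part of the library, so users should devote more memory to some files than to others. Coded multicasting, however, works most simply when all files are cached equally. The basic question for nonuniform demands is how much coding gain survives unequal caching.

In [1], [2], Maddah-Ali and Niesen introduced coded caching for the shared link network, with deterministic and with random placement. In [3], Yu *et al.* found the optimal delivery when each user caches the same random fraction $x$ of every file. If $k$ distinct files are requested, the rate is $\sum_{i=1}^k(1-x)^i$, however many users request each of them.

In [4], [5], Ji *et al.* introduced Random Popularity-based (RAP) caching, where the fraction depends on the file, and served the demands by coloring a conflict graph. For Zipf demands they proved order optimality of a special case, Random LFU, which caches the most popular files equally and ignores the rest. Order-optimality results for arbitrary popularities appear in [6], [7]. The analysis in [4], [5] rests on an upper bound for the chromatic number. It leaves open the actual rate of a general caching distribution, both under coloring and under the best delivery code.

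In [8], Sahraei *et al.* solved the uncoded placement problem for two files by aligning interference across two caching levels. Deng and Dong [9] settled further special cases, such as two users. The converses in these works are versions of the acyclic bound for index coding [10], [11].

In this paper we treat any number of files and caching levels.

- We give a delivery scheme of rate $\Phi$ for every demand (Theorem 1).
- We prove a converse that matches it to first order when $\Phi$ is large and each requested file has many requesters (Theorem 2). The acyclic bound can miss this rate by a constant factor.
- We find the first-order rate of coloring as the number of requesters per file grows (Theorem 3).
- Under the same many-requester assumption, we reduce the choice of caching distribution to a convex program, up to lower-order terms (Theorem 4), and solve it in three Zipf regimes (Theorem 5).

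In one of these regimes, with Zipf parameter $1/2<\alpha<1$, power-law caching beats every Random LFU placement under optimal delivery. This comparison also holds for the i.i.d. demands of [4].

For equal fractions, our scheme reduces to that of [3], written in the standard language of simplicial boundary operators. The new ingredient is an invertible conversion between caching levels that commutes with every user's interference cancellation. The converse adapts the chain rule proof of Shearer's inequality [13], [14]. An expression of the same form as $\Phi$ was obtained in [12] for a different problem, in which the fraction depends on the user instead of the file.

## II. Network Model and Problem Formulation

A source with $m$ files serves $n$ users over an error-free shared link. Each file consists of $B$ packets. A packet is a symbol of a field $\mathbb F$ of characteristic 2 with at least $n$ elements.

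A *caching distribution* is a vector $\mathbf p$ with $0\le p_f\le 1/M$ and $\sum_f p_f\le1$, where $M$ is the cache size in files. Put $x_f=Mp_f$. As in [4], each user stores $\lfloor x_fB\rfloor$ packets of file $f$, chosen uniformly at random and independently across users and files. *Random LFU* with threshold $\widetilde m\ge M$ has $x_f=M/\widetilde m$ for $f\le\widetilde m$ and $x_f=0$ otherwise.

Fix a demand vector $\mathbf d$, and let $D$ be the set of requested files. When discussing a single demand, we relabel $D=\{1,\dots,k\}$ so that
$$x_1\ge x_2\ge\dots\ge x_k.$$
Let $G_f$ be the set of users requesting $f$, and let $r=\min_{f\in D}|G_f|$.

A delivery code is any function of the library from which each user, using its cache, recovers its file without error. The code may depend on $\mathbf d$ and on the indices of the cached packets.

**Definition 1.** The *optimal delivery rate* $R^*(\mathbf p,\mathbf d)$ is the infimum of all $R$ such that a code of length at most $RB$ exists with probability tending to 1 as $B\to\infty$. For random demands, $\bar R(\mathbf p)=\mathbb E\,R^*(\mathbf p,\mathbf d)$. ◊

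The *conflict graph* of [4] has a vertex $(u,P)$ for every packet $P$ that user $u$ requests and has not cached. Two vertices are nonadjacent if they involve the same packet, or if each of the two users caches the other's packet. A proper coloring gives a code, by sending the sum of the distinct packets of each color. We define $R^\chi(\mathbf p,\mathbf d)$ as in Definition 1, with the chromatic number in place of the code length.

The rate $\Phi=\Phi_k$ satisfies the recursion
$$\Phi_0=0,\qquad \Phi_j=(1-x_j)(1+\Phi_{j-1}).\tag{1}$$
In all asymptotic statements, $B\to\infty$ is taken first.

## III. Achievable Scheme

### A. Caching Placement Scheme

Let $T(P)$ be the set of users caching packet $P$. As $B\to\infty$, the proportion of packets of file $f$ with $T(P)=T$ converges in probability to
$$x_f^{|T|}(1-x_f)^{n-|T|}.\tag{2}$$
We first assume that the $x_f$ are rational and that these proportions are exact.

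For a set of users $U$, let $C_t(U,a)$ be the space of arrays $(w_T)$ indexed by the $t$-subsets of $U$, with entries in $\mathbb F^a$. For $u\in U$ and $G\subseteq U$, define $\partial_u:C_t\to C_{t-1}$ and $\delta_G:C_t\to C_{t+1}$ by
$$(\partial_uw)_S=\begin{cases}w_{S\cup\{u\}},&u\notin S,\\0,&u\in S,\end{cases}\qquad\quad(\delta_Gw)_S=\sum_{v\in S\cap G}w_{S\setminus\{v\}}.$$
Direct substitution, in characteristic 2, gives
$$\partial_u\partial_v=\partial_v\partial_u,\qquad\delta_G\delta_G=0,\qquad\partial_u\delta_G+\delta_G\partial_u=\mathbf 1\{u\in G\}\,\mathrm{id}.\tag{3}$$

For an integer $i$, and a length $L$ that makes all $a_t$ below integers, put
$$\mathcal W^i(U,x,L)=\bigoplus_{t=0}^{|U|}C_{t+i}(U,a_t),\qquad a_t=Lx^t(1-x)^{|U|-t}.$$
The operators act on each summand, so $\partial_u$ lowers $i$ by one and $\delta_G$ raises it by one. A file of length $L$ cached with fraction $x$ is an element $W\in\mathcal W^0(U,x,L)$, and the part cached by user $u$ is $\partial_uW$.

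Arrays in $\partial_u\mathcal W^1$ vanish on all sets containing $u$. Hence
$$\dim\partial_u\mathcal W^1(U,x,L)\le(1-x)L.\tag{4}$$

### B. Coded Multicast Delivery

The first lemma converts one caching level into a lower one.

**Lemma 1.** *Let $x\ge x'$ be rational numbers in $[0,1]$. For some $L$, and all its multiples, there are linear maps $\varphi:\mathcal W^i(U,x,L)\to\mathcal W^i(U,x',L)$, one for each $i$, that commute with every $\partial_u$. The map for $i=0$ is bijective.*

*Proof.* Let $\nu=|U|$ and $1\le t\le\nu$. Using Vandermonde vectors, choose rows $g_v\in\mathbb F^{t}$ and columns $h_v\in\mathbb F^{\nu-t+1}$, for $v\in U$, such that any $t$ of the $g_v$ are independent and any $\nu-t+1$ of the $h_v$ are independent. Define
$$\theta=\sum_{v\in U}h_vg_v\,\partial_v:\ C_{t+i}(U,t)\to C_{t-1+i}(U,\nu-t+1),$$
where the matrix $h_vg_v$ acts on each entry. By (3), $\theta$ commutes with every $\partial_u$.

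For $i=0$ and $|S|=t-1$,
$$(\theta w)_S=\sum_{v\notin S}h_v\,(g_vw_{S\cup\{v\}}).$$
The $\nu-t+1$ vectors $h_v$ in this sum are independent. So $\theta w$ determines $g_vw_T$ for all $T$ and all $v\in T$, and these $t$ scalars determine $w_T$. Thus $\theta$ is injective. It is bijective because $t\binom\nu t=(\nu-t+1)\binom\nu{t-1}$.

Direct sums and compositions of these maps give, for $t\ge t'$ and suitably divisible $\ell$, maps
$$C_{t+i}\Big(U,\ell\big/\tbinom\nu t\Big)\to C_{t'+i}\Big(U,\ell\big/\tbinom\nu{t'}\Big)$$
with the same two properties. Since $x\ge x'$, the laws $\mathrm{Bin}(\nu,x)$ and $\mathrm{Bin}(\nu,x')$ have a rational coupling $\omega(t,t')$ supported on $t\ge t'$. Take the direct sum of the above maps over all $(t,t')$, with $\ell=L\,\omega(t,t')$. ∎

We now add the files one at a time, in decreasing order of caching fraction. At each step the current codeword is converted to the level of the new file and superposed on it.

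**Lemma 2.** *Let $U=G_1\cup\dots\cup G_j$. For some $L$, and all its multiples, there are linear maps $E_f:\mathcal W^0(U,x_f,L)\to\mathcal W^1(U,x_j,L)$, for $f\le j$, such that:*

1. *for $u\in U\setminus G_f$, $\partial_uE_fW$ is a linear function of $\partial_uW$;*
2. *for $u\in G_f$, $W$ is a linear function of $(\partial_uE_fW,\partial_uW)$;*
3. *the map $E(W_1,\dots,W_j)=\sum_fE_fW_f$ has rank at most $\Phi_jL$.*

*Proof.* Multiples of $L$ are handled by direct sums, so one $L$ suffices. We use induction on $j$.

For $j=1$, take $E_1=\delta_{G_1}$. For $u\in G_1$, (3) gives $W=\partial_uE_1W+\delta_{G_1}\partial_uW$, which is property 2. It also gives $E_1W=\delta_{G_1}\partial_uE_1W$. Hence the rank is at most $(1-x_1)L$, by (4).

For $j>1$, write $G=G_j$, $U'=U\setminus G$ and $x=x_j$. Compose the maps for $U'$ with the conversion of Lemma 1 from $x_{j-1}$ to $x$. This gives maps
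$$E'_f:\mathcal W^0(U',x_f,L_0)\to\mathcal W^1(U',x,L_0),\qquad f<j.$$
They still satisfy properties 1 and 2, because $\varphi$ commutes with $\partial_u$ and is invertible on $\mathcal W^0$. Their sum $E'$ has rank at most $\Phi_{j-1}L_0$.

*Relabeling the earlier files.* Let $V^i=\mathcal W^i(G,x,L_1)$ and $L=L_0L_1$. Since $x_f\ge x$, the users of $G$ can ignore part of their caches so that file $f<j$ becomes an element
$$W_f\in\mathcal W^0(U',x_f,L_0)\otimes V^0.$$
Precisely, a packet cached by $T$ receives a label $(T\cap U',T'')$ with $T''\subseteq T\cap G$. The labels are assigned in the proportions obtained by keeping each member of $T\cap G$ independently with probability $x/x_f$. These proportions are exact for suitably divisible $L_1$, and nothing needs to be done if $x_f=0$. A user $u\in U'$ then knows $(\partial_u\otimes1)W_f$, and a user $u\in G$ knows $(1\otimes\partial_u)W_f$.

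*A common space.* Let $a'_{t'}$, $a''_{t''}$ and $a_t$ be the entry dimensions for $(U',x,L_0)$, $(G,x,L_1)$ and $(U,x,L)$. Then $a'_{t'}a''_{t''}=a_{t'+t''}$. For each $(t',t'')$, fix an identification of $\mathbb F^{a'_{t'}}\otimes\mathbb F^{a''_{t''}}$ with $\mathbb F^{a_{t'+t''}}$. Identifying a pair of index sets with its union then gives embeddings
$$\mathcal W^i(U',x,L_0)\otimes V^{i'}\hookrightarrow\mathcal W^{i+i'}(U,x,L).$$
Under them, $\partial_u\otimes1$ and $1\otimes\partial_u$ become $\partial_u$, and $1\otimes\delta_G$ becomes $\delta_G$. Using these embeddings, set
$$E_f=E'_f\otimes1\quad(f<j),\qquad E_j=\delta_G.$$

*Properties 1 and 2.* For $f<j$ and $u\in U'$, they follow by tensoring the linear relations for $E'_f$ with the identity. For $f<j$ and $u\in G$,
$$\partial_uE_fW_f=(E'_f\otimes1)(1\otimes\partial_u)W_f,$$
which user $u$ can compute. For $f=j$, both properties follow from the last identity in (3).

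*Property 3.* Let $X=\sum_fE_fW_f$ and fix $u\in G$. By (3),
$$X=\partial_u(\delta_GX)+\delta_G(\partial_uX).$$
By (4), $\partial_uX$ lies in a space of dimension at most $(1-x)L$. Since $\delta_G\delta_G=0$,
$$\delta_GX=(E'\otimes\delta_G)(W_1,\dots,W_{j-1}).$$
The base case shows that $\delta_G$ has rank at most $(1-x)L_1$ on $V^0$. So $\delta_GX$ lies in a space of dimension at most $(1-x)\Phi_{j-1}L$. Adding the two dimensions and using (1) gives rank at most $\Phi_jL$. ∎

### C. Achievable Rate

**Theorem 1.** *For every caching distribution and every demand, $R^*(\mathbf p,\mathbf d)\le\Phi$.*

*Proof.* With exact rational proportions, apply Lemma 2 with $j=k$. The source sends the coordinates of $X=\sum_fE_fW_f$ in a basis of the image of $E$. User $u\in G_f$ computes $\partial_uX$, removes the other files by property 1, and recovers $W_f$ by property 2.

In general, fix $\varepsilon>0$. Choose rational $\hat x_1\ge\dots\ge\hat x_k$ sufficiently close to the $x_f$, with $\hat x_f=x_f$ whenever $x_f\in\{0,1\}$. By (2), with probability tending to 1, each requested file contains a subfile with the exact proportions for $\hat x_f$, of a common admissible length $(1-\varepsilon)B-O(1)$. Code these subfiles and send the remaining packets uncoded. The claim follows as $\varepsilon\to0$, since $\Phi$ is continuous. ∎

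## IV. Asymptotic Optimality

### A. Converse for Arbitrary Delivery Codes

Order the requested files by a permutation $\pi$, and choose one requester of each. The packets of the $i$-th file that none of the first $i$ chosen users caches form, over all $i$, an acyclic set. The acyclic bound [10] therefore gives, as in [3], [8], [11],
$$R^*(\mathbf p,\mathbf d)\ge\max_\pi\sum_{i=1}^k(1-x_{\pi(i)})^i.\tag{5}$$
For Random LFU, the identity permutation makes the sum equal to $\Phi$. Thus
$$R^*=\Phi\quad\text{for Random LFU and every demand.}\tag{6}$$
For general $\mathbf p$, we use all requesters at once, each with a small weight.

Let $\eta(1)=1/4$, and let $\eta(r)=\max\{1/4,\ 1-3\sqrt{\ln r/r}\}$ for $r\ge2$.

**Theorem 2.** *If every requested file has at least $r$ requesters, then*
$$R^*(\mathbf p,\mathbf d)\ge\eta(r)\big(\Phi-\ln(1+\Phi)\big).$$

*Proof.* *Weights.* Set $Y_0=0$ and
$$b_f=1-x_fY_{f-1},\qquad Y_f=Y_{f-1}+b_f.$$
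We have $x_fY_f=x_f+(1-x_f)x_fY_{f-1}$. Since the $x_f$ are nonincreasing, induction gives $x_fY_f\le1$ and $0\le b_f\le1$.

Fix $0<\varepsilon<1$, and give each user $u\in G_f$ the weight $\lambda_u=(1-\varepsilon)b_f/|G_f|$. For a packet $P$ of file $f$, let
$$S(P)=\sum_{u\in G_f}\lambda_u+\sum_{u\in T(P)\cap(G_1\cup\dots\cup G_{f-1})}\lambda_u.$$
Call $P$ *good* if $S(P)\le1$. Let $N_u$ be the number of good packets that $u$ requests and has not cached.

*An entropy inequality.* Let the library be uniformly distributed, let $X$ be the codeword, and measure entropy in packets. We claim that
$$H(X)\ge\sum_u\lambda_uN_u.\tag{7}$$
Let $V$ consist of the unrequested files and all packets that are not good. List the good packets in increasing order of file index, and put
$$I_P=I(X;P\mid V,\ \text{good packets listed before }P).$$
By the chain rule, $\sum_PI_P\le H(X)$.

Fix $u\in G_f$. Let $V_f$ consist of $V$ and the files $1,\dots,f-1$. Let $A_u$ consist of the good packets of file $f$ and the good packets of later files that $u$ caches.

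The $N_u$ packets of $A_u$ that $u$ lacks are independent of $V_f$ and the rest of $A_u$. The latter two together contain the whole cache of $u$, so with $X$ they determine these $N_u$ packets. Hence
$$N_u\le I(X;A_u\mid V_f)=\sum_{P\in A_u}I(X;P\mid V_f,\ \text{earlier members of }A_u)\le\sum_{P\in A_u}I_P.$$
The last step holds because the packets are independent, so conditioning on further packets can only increase the mutual information between $X$ and $P$.

Multiply by $\lambda_u$ and sum over $u$. The coefficient of $I_P$ is $S(P)\le1$, which proves (7).

*Counting good packets.* Under the law (2), the mean of $S(P)$ is $(1-\varepsilon)(b_f+x_fY_{f-1})=1-\varepsilon$. Its random part is a sum of independent terms in $[0,1/r]$, with total variance at most $1/r$. Markov's and Bernstein's inequalities give
$$\mathbb P(S(P)>1)\le\rho:=\min\{1-\varepsilon,\ e^{-3r\varepsilon^2/8}\}.$$
Under (2), whether a packet of file $f$ is good is independent of whether a user in $G_f$ caches it. So (7) yields
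$$R^*\ge(1-\varepsilon)(1-\rho)\sum_{f=1}^k(1-x_f)b_f.\tag{8}$$
The choice $\varepsilon=1/2$ makes the prefactor at least $1/4$. For $r\ge2$, the choice $\varepsilon=2\sqrt{\ln r/r}$, when it is less than 1, gives $\rho\le r^{-3/2}\le\sqrt{\ln r/r}$. Thus the prefactor can be made at least $\eta(r)$.

*Comparison with $\Phi$.* Since $Y_j=1+(1-x_j)Y_{j-1}$, induction and (1) give
$$Y_k=1+\Phi-\prod_{f=1}^k(1-x_f),\qquad\text{so}\qquad\Phi+x_1\le Y_k\le\Phi+1.$$
Using $Y_1=1$ and $x_f\le1/Y_f$,
$$\sum_fx_fb_f\le x_1+\sum_{f\ge2}\frac{Y_f-Y_{f-1}}{Y_f}\le x_1+\ln Y_k.$$
The sum in (8) equals $Y_k-\sum_fx_fb_f$, which is therefore at least $\Phi-\ln(1+\Phi)$. ∎

Let $\Phi(\mathbf p)$ denote the value of $\Phi$ when the whole library is requested.

**Corollary 1.** *The rate $\Phi(\mathbf p)$ suffices for every demand and every number of users. For i.i.d. demands with popularity $\mathbf q$, if $\Phi(\mathbf p)\to\infty$ and $n\min_fq_f/\ln m\to\infty$, then $\bar R(\mathbf p)\sim\Phi(\mathbf p)$.*

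*Proof.* The rate $\Phi$ is the sum over $i$ of the largest product of $i$ factors $1-x_f$ with distinct $f\in D$. It therefore grows with $D$, and Theorem 1 gives the first claim. By the Chernoff bound, with probability tending to 1 every file has at least $n\min_fq_f/2$ requesters. Theorem 2 gives the second claim. ∎

### B. Chromatic Number Index Coding

With the convention $1/0=\infty$, let
$$\Psi=\min\Big\{k,\ \min_{1\le j\le k}\Big(\frac1{x_j}+k-j\Big)\Big\}.$$

**Theorem 3.** *For every demand, $R^\chi\le\Psi$ and $(\Psi-1)/2\le\Phi\le\Psi$. For fixed $x_1,\dots,x_k$,*
$$\liminf_{r\to\infty}R^\chi\ge\Psi-3\sqrt\Psi.$$

*Proof.* *Upper bounds.* Using one color per packet costs at most 1 per file. For $x_j>0$, files $1,\dots,j$ can instead be thinned to fraction $x_j$ and colored as in [2]. For each nonempty user set $S$, that coloring combines one packet for each $u\in S$, cached exactly by $S\setminus\{u\}$. Its rate is at most
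$$\sum_{S\ne\emptyset}x_j^{|S|-1}(1-x_j)^{n-|S|+1}\le1/x_j.$$
Hence $R^\chi\le\Psi$. Similarly, $\Phi_j\le\sum_{i\ge1}(1-x_j)^i\le1/x_j$, and each step of (1) adds at most 1. Hence $\Phi\le\Psi$.

*Comparison.* For $1\le l\le\Psi$, the definition of $\Psi$ gives $x_{k-l+1}\le1/(\Psi-l+1)$. The products in $\Phi$ then telescope:
$$\Phi\ge\sum_{i=1}^{\lfloor\Psi\rfloor}\Big(1-\frac i\Psi\Big)\ge\frac{\Psi-1}2.$$

*Lower bound.* We may assume $\Psi>9$. Put $\varepsilon=\Psi^{-1/2}$, and let $h$ be the number of files with $x_f>\varepsilon$. Define $Z_h=0$ and, for $f>h$,
$$Z_f=\min\{Z_{f-1}+1,\ 1/x_f\},\qquad c_f=Z_f-Z_{f-1}\in[0,1].$$
Unrolling the recursion gives $Z_k\ge\min\{k-h,\Psi\}\ge\Psi-1/\varepsilon$.

Fix $\tau>0$. Call a packet of file $f$ *typical* if at most a fraction $x_f+\tau$ of each group $G_g$ caches it. By Hoeffding's inequality, the limiting proportion of atypical packets is at most $ke^{-2\tau^2r}$.

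Keep only the vertices $(u,P)$ for which $P$ is a typical packet of a file $f>h$, and give each the weight $c_f/|G_f|$. Their total weight is at least $(1-\varepsilon-ke^{-2\tau^2r})Z_kB-o(B)$.

Consider a color class among these vertices. It contains each user at most once. If it involves only one packet, its weight is at most 1. Otherwise, let $P$ be a packet in it with the largest file index $f$, and let $P'$ be another of its packets.

- The vertices with a packet other than $P$ belong to users in $G_{h+1},\dots,G_f$ who cache $P$. Their weight is at most $(x_f+\tau)Z_f\le1+\tau k$.
- The vertices with packet $P$ belong to users in $G_f$ who cache $P'$. Their weight is at most $\varepsilon+\tau$.

Divide the total weight by the largest possible class weight. Letting $r\to\infty$ and then $\tau\to0$ gives
$$\liminf_{r\to\infty}R^\chi\ge\frac{1-\varepsilon}{1+\varepsilon}\Big(\Psi-\frac1\varepsilon\Big)\ge\Psi-3\sqrt\Psi.\qquad∎$$

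### C. Optimal Caching Distributions

From now on, files keep their library labels. List the numbers $x_f$, $f\in D$, in increasing order as $z_1\le z_2\le\cdots$, and continue the list with infinitely many ones. Let $\Gamma_D(i)=z_1+\dots+z_i$, extended to $[0,\infty)$ by linear interpolation. Define
$$J(\mathbf p,D)=\sum_{i\ge1}e^{-\Gamma_D(i)}.$$

**Theorem 4.** *Consider any random demand in which every requested file has at least $r$ requesters. The function $\mathbb E\,J(\mathbf p,D)$ is convex in $\mathbf p$. If $J^*$ is its minimum, then a minimizer satisfies $\bar R\le J^*$, while every caching distribution satisfies*
$$\bar R(\mathbf p)\ge\eta(r)\big(J^*-1-\ln(1+J^*)\big).$$

*Proof.* Each $\Gamma_D(i)$ is a minimum of affine functions of $\mathbf p$, so $J$ is convex. We claim that
$$\Phi\le J\le\Phi+1.\tag{9}$$
The first inequality follows from $\Phi=\sum_i\prod_{l\le i}(1-z_l)$.

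For the second, we use $e^{-z}-1+z\le(1-e^{-z})^2$ on $[0,1]$. This holds because the right side minus the left side vanishes at 0, is positive at 1, and has derivative $(1-e^{-z})(2e^{-z}-1)$. Replace the factors $e^{-z_l}$ by $1-z_l$ one at a time. Since the $z_l$ are nondecreasing,
$$J-\Phi\le\sum_{l:\,z_l>0}(e^{-z_l}-1+z_l)\,e^{-\Gamma_D(l-1)}\sum_{i\ge l}e^{-(i-l)z_l}\le\sum_l(1-e^{-z_l})e^{-\Gamma_D(l-1)}=1.$$

Theorem 1 and (9) give the upper bound on $\bar R$. Theorem 2 and Jensen's inequality give
$$\bar R(\mathbf p)\ge\eta(r)\big(\mathbb E\Phi-\ln(1+\mathbb E\Phi)\big).\tag{10}$$
The function $z-\ln(1+z)$ is increasing and 1-Lipschitz on $[0,\infty)$, and $\mathbb E\Phi+1\ge J^*$. The lower bound follows. ∎

We now take Zipf popularity, $q_f\propto f^{-\alpha}$. The users form $N$ clusters of size $r$. Each cluster independently draws one file from $\mathbf q$, and all its members request that file. The case $r=1$ is the demand model of [4].

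**Theorem 5.** *Let $N\to\infty$ and $r\to\infty$, with $\alpha$ fixed.*

**(a)** *Let $\alpha>1$ and $\widetilde m=(NM/\zeta(\alpha))^{1/\alpha}$, where $\zeta$ is the Riemann zeta function. If $M\to\infty$, $\widetilde m/M\to\infty$ and $\widetilde m/m\to0$, then*
$$\inf_{\mathbf p}\bar R(\mathbf p)\sim\frac\alpha{\alpha-1}\cdot\frac{\widetilde m}M.$$
*Random LFU with threshold $\lceil\widetilde m\rceil$ attains this rate.*

**(b)** *Let $0<\alpha\le1/2$, $N/m\to0$ and $NM/m\to\mu\in(0,\infty)$. Then*
$$\inf_{\mathbf p}\bar R(\mathbf p)\sim N\,\frac{1-e^{-\mu}}\mu.$$
*Uniform caching attains this rate.*

**(c)** *Let $1/2<\alpha<1$, with the same scaling as in (b). Put $\beta=\alpha/(1-\alpha)$ and $\sigma=(\alpha\mu/(\beta-1))^{1/\beta}$, and assume $\sigma\le1$. Then*
$$\inf_{\mathbf p}\bar R(\mathbf p)\sim N\Big(1-\sigma+\frac\sigma\beta\Big).$$
*This rate is attained by $p_f\propto f^{\alpha-1}$ on $f\le\sigma^{1/(1-\alpha)}m$, flattened on a vanishing fraction of the most popular files.*

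*The three rates are also achievable for every fixed $r\ge1$. In case (c), for every $r\ge1$, the best Random LFU placement has $\liminf\bar R/N>1-\sigma+\sigma/\beta$.*

*Proof.* We use the following notation.

| | Case (a) | Cases (b), (c) |
|---|---|---|
| Rate scale $R_0$ | $\widetilde m/M$ | $N$ |
| File scale $m_0$ | $\widetilde m$ | $m$ |
| Interval $I$ | $(0,\infty)$ | $(0,1)$ |
| $s(y)$, for $y\in I$ | $y^{1-\alpha}/(\alpha-1)$ | $1-y^{1-\alpha}$ |
| Constant $K$ | $1$ | $(1-\alpha)\mu$ |

Uniformly in $f$, we have $NMq_f\sim K(m_0/f)^\alpha$. For fixed $y\in I$, let $D_y=\{f\in D:f>ym_0\}$. Since $M\to\infty$ in every case, $Nq_f\to0$ uniformly for $f>ym_0$. Hence $\mathbb E|D_y|\sim R_0s(y)$. The occupancy indicators of the files are negatively associated and so obey the Chernoff bounds [15]. Any fixed deviation of $|D_y|/R_0$ from $s(y)$ therefore has probability $e^{-\Omega(R_0)}$.

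*Reduction to a variational problem.* Take any sequence of caching distributions, and put $\gamma_N(s)=\mathbb E\,\Gamma_D(R_0s)$. These functions are convex and nondecreasing, and vanish at 0. By Helly's selection theorem, every subsequence has a further subsequence converging pointwise to some $\gamma$ with the same properties and values in $[0,\infty]$. Along it, (9), Jensen's inequality and Fatou's lemma give
$$\liminf\frac{\mathbb E\Phi}{R_0}\ge\int_Ie^{-\gamma(s)}\,ds.\tag{11}$$

For $s<s(y)$, we have $\Gamma_D(R_0s)\le\sum_{f\in D_y}x_f+R_0s\,\mathbf 1\{|D_y|<R_0s\}$. Taking expectations,
$$\gamma(s)\le\liminf\ K\sum_{f>ym_0}(m_0/f)^\alpha p_f.$$
The sum on the right has integral at most $\sum_fp_f\le1$ against $d(y^\alpha)$. Let $s\uparrow s(y)$, apply Fatou's lemma, and change variables. Since $\gamma$ is monotone, we obtain
$$\int_I\kappa(s)\gamma(s)\,ds\le K,\qquad\kappa=\Big|\frac{d(y^\alpha)}{ds}\Big|.\tag{12}$$
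In particular, $\gamma$ is finite on $I$.

In each case we exhibit a function $\gamma^*$ such that (12) implies
$$\int_Ie^{-\gamma^*}(\gamma-\gamma^*)\le0.\tag{13}$$
The tangent inequality $e^{-\gamma}\ge e^{-\gamma^*}(1+\gamma^*-\gamma)$ then gives $\int_Ie^{-\gamma}\ge\int_Ie^{-\gamma^*}$, strictly unless $\gamma=\gamma^*$ almost everywhere. Together with (10) and (11), this proves the lower bounds.

*Case (a).* Put $s_0=1/(\alpha-1)$ and $\gamma^*(s)=(s-s_0)_+$. Then $\int_Ie^{-\gamma^*}=\alpha/(\alpha-1)$, and
$$\kappa(s)=\alpha(s/s_0)^{-(2\alpha-1)/(\alpha-1)}.$$
On $(0,s_0)$ we have $\kappa\ge1=e^{-\gamma^*}$.

On $(s_0,\infty)$, both $\kappa$ and $e^{-\gamma^*}$ are probability densities with mean $s_0+1$. There, $\ln(\kappa e^{\gamma^*})$ is strictly convex and is positive near both ends. So $\kappa<e^{-\gamma^*}$ exactly on some interval $(s_1,s_2)$. Let $\ell$ be the affine function that agrees with $\gamma$ at $s_1$ and $s_2$. By convexity of $\gamma$,
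$$\int_{s_0}^\infty(\kappa-e^{-\gamma^*})\gamma=\int_{s_0}^\infty(\kappa-e^{-\gamma^*})(\gamma-\ell)\ge0.$$
Hence $\int_Ie^{-\gamma^*}\gamma\le\int_I\kappa\gamma\le1=\int_Ie^{-\gamma^*}\gamma^*$, which is (13).

*Case (b).* Here and in case (c), $\kappa(s)=\beta(1-s)^{\beta-1}$ with $\beta=\alpha/(1-\alpha)$. Take $\gamma^*(s)=\mu s$, so that $\int_I\kappa\gamma^*=K$ and $\int_Ie^{-\gamma^*}=(1-e^{-\mu})/\mu$.

If $\gamma-\gamma^*$ does not change sign, (13) follows at once from (12). Otherwise it changes from negative to positive at some $s_1$, because $\gamma(s)/s$ is nondecreasing. Since $\beta\le1$, the ratio $w=e^{-\gamma^*}/\kappa$ is nonincreasing. Hence
$$\int_Ie^{-\gamma^*}(\gamma-\gamma^*)\le w(s_1)\int_I\kappa(\gamma-\gamma^*)\le0.$$

*Case (c).* Take
$$\gamma^*(s)=(\beta-1)\Big(\ln\frac\sigma{1-s}\Big)_+.$$
Then $\int_I\kappa\gamma^*=(\beta-1)\sigma^\beta/\beta=K$ and $\int_Ie^{-\gamma^*}=1-\sigma+\sigma/\beta$. With $\kappa_0=\beta\sigma^{\beta-1}$, we have $e^{-\gamma^*}=\min\{1,\kappa/\kappa_0\}$. Since $\gamma\ge0$,
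$$e^{-\gamma^*}(\gamma-\gamma^*)\le\frac\kappa{\kappa_0}(\gamma-\gamma^*)$$
pointwise. Integrating gives (13).

*Achievability.* We use Theorem 1, which holds for every $r$. In (a), Random LFU has $\Phi\le|D_1|+\lceil\widetilde m\rceil/M$, and $\mathbb E|D_1|\sim R_0/(\alpha-1)$. In (b), uniform caching has $\Phi\le\sum_{i=1}^N(1-M/m)^i$. Both give the stated rates.

In (c), fix $0<\tau<\sigma$. Let $\xi(t)=(\beta-1)/\max\{t,\tau\}$ for $t\le\sigma$, and $\xi(t)=0$ otherwise. Set
$$x_f=\xi\big((f/m)^{1-\alpha}\big)/N.$$
Since $\int_0^1\xi(y^{1-\alpha})\,dy<\mu$, this placement is feasible for large $N$.

For a file drawn from $\mathbf q$, the value $(f/m)^{1-\alpha}$ is asymptotically uniform on $[0,1]$. In expectation, only $o(N)$ of the $N$ draws are repeats. By the law of large numbers, $\Gamma_D(Ns)\to\int_{1-s}^1\xi$ in probability for each $s<1$. This limit increases to $\gamma^*(s)$ as $\tau\to0$. Since $\Phi\le N\int_0^1e^{-\Gamma_D(Ns)}ds$, bounded convergence gives the stated rate when $\tau\to0$ slowly enough.

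*Random LFU in case (c).* Take the best thresholds, and a subsequence attaining $\liminf\bar R/N$. Pass to a further subsequence along which $\gamma_N$ converges and the threshold divided by $m$ tends to some $y_0\in[0,1]$. By the concentration above, $\gamma=0$ on $I$ if $y_0=0$, and otherwise
$$\gamma(s)=\frac\mu{y_0}\big(s-1+y_0^{1-\alpha}\big)_+.$$
In both cases $\gamma$ is piecewise linear, so it differs from $\gamma^*$ on a set of positive measure. The right side of (11) is then strictly larger than $1-\sigma+\sigma/\beta$. By (6), $\bar R=\mathbb E\Phi$ for every $r$, which completes the proof. ∎

## V. Discussions

*Coloring can lose a factor of two.* Let $x_f=1/f$ for $f=1,\dots,k$. Then $\Psi=k$ and $\Phi=(k-1)/2$. As $r\to\infty$ and then $k\to\infty$, the best coloring is no better to first order than sending all $k$ files, while the scheme of Section III halves the rate. By Theorems 2 and 3, no caching distribution gives a larger ratio in this limit.

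*The acyclic bound can miss the leading term.* Let $x\to0$. Take $\lfloor1/x\rfloor$ requested files with fraction $x/2$, and $\omega(1/x)$ requested files with fraction $x$. Then $\Phi\sim(2-e^{-1/2})/x\approx1.39/x$, and this is the optimal rate as $r\to\infty$. The bound (5) is at most $(5/4+o(1))/x$, because $\max_{s\ge0}(e^{-s/2}-e^{-s})=1/4$.

*Multiplicities matter.* With equal fractions, the optimal rate depends only on the set of requested files [3]. This fails for unequal fractions. For $(x_1,x_2,x_3)=(0.3,0.2,0.1)$ and one user per file, the zero-padded delivery of [2] has rate $2.069$, which meets (5). As $r\to\infty$, the lower bound (8) tends to $2.078$.

*Random LFU remains a good design.* It is asymptotically optimal among caching distributions in cases (a) and (b) of Theorem 5. Its loss in case (c) is of first order but can be small. For $\alpha=0.8$ and small $\mu$, numerical evaluation of the limits puts it at about half a percent of the traffic saved by caching.

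*What remains open.* We do not determine the first-order rate for general $\mathbf p$ when most requested files have a single requester. There, Theorems 1 and 2 leave an asymptotic factor of 4. We also leave open whether the logarithmic term in Theorem 2 is needed, and we make no optimality claim over placements outside the RAP family.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[4] M. Ji, A. M. Tulino, J. Llorca, and G. Caire, "On the average performance of caching and coded multicasting with random demands," in *Proc. ISWCS*, 2014. arXiv:1402.4576.

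[5] M. Ji, A. M. Tulino, J. Llorca, and G. Caire, "Order-optimal rate of caching and coded multicasting with random demands," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017.

[6] U. Niesen and M. A. Maddah-Ali, "Coded caching with nonuniform demands," *IEEE Trans. Inf. Theory*, vol. 63, no. 2, 2017.

[7] J. Zhang, X. Lin, and X. Wang, "Coded caching under arbitrary popularity distributions," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[8] S. Sahraei, P. Quinton, and M. Gastpar, "The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement," arXiv:1808.07964.

[9] Y. Deng and M. Dong, "Memory-rate tradeoff for caching with uncoded placement under nonuniform random demands," arXiv:2103.09925.

[10] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

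[11] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," arXiv:1511.02256.

[12] S. Wang, W. Li, X. Tian, and H. Liu, "Coded caching with heterogenous cache sizes," arXiv:1504.01123.

[13] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[14] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010.

[15] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, vol. 13, no. 2, 1998.
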